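\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\oP}{o_{\mathbf{P}}}
\newcommand{\Dn}{\widehat{D}_n}
\newcommand{\hb}{\overline{h}_n}
\newcommand{\Xb}{\overline{X}_n}
\newcommand{\sd}{\operatorname{sd}_n}

\begin{document}

\begin{center}
{\Large Exact conditions and sharp rates for inference\\ on the Davydov--Greselin measure of inequality}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\noindent\textbf{Abstract.}
The empirical Davydov--Greselin index is known to be asymptotically linear and normal for continuous income distributions with $2+\delta$ moments. We linearize it for every distribution with a finite positive mean, and show that, under any normalization, it has the same limit laws as its linear part, unless that part vanishes. This yields necessary and sufficient conditions for the asymptotic normality of the estimator and of its studentized version, along with stable limits and the validity of the bootstrap. A finite variance is necessary but not sufficient for root-$n$ normality: the weakest sufficient moment condition is $\E(X\log^+X)^2<\infty$. With $k>2$ moments, the error of the normal approximation is $o(n^{1/k-1/2})$, and this rate cannot be improved for any $k$.
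\end{quote}

\section{Introduction}

Let $X\ge0$ be an income variable with cdf $F$, survival function $S=1-F$, quantile function $Q=F^{-1}$ and mean $0<\mu_F<\infty$. The incomes held by the poorest and by the richest fraction $p$ of the population are
\begin{equation}\label{LM}
L(p)=\int_0^pQ(t)\,dt=\int_0^\infty\big(p-F(x)\big)_+dx,\qquad
M(p)=\int_{1-p}^1Q(t)\,dt=\int_0^\infty p\wedge S(x)\,dx .
\end{equation}
The mean income $L(p)/p$ increases to $\mu_F$ and $M(p)/p$ decreases to $\mu_F$. Hence $G=L/M$ is nondecreasing, with values in $[0,1]$. The index proposed by Davydov and Greselin (2020) is
\[
D_F=1-\int_0^1G(p)\,dp .
\]

Inference for $D_F$ was developed by Davydov and Greselin (2017). Their main theorem says that the plug-in estimator is an i.i.d.\ average up to $\oP(n^{-1/2})$, and so is asymptotically normal, if $F$ is continuous and $\E X^{2+\delta}<\infty$ for some $\delta>0$. They use the Vervaat process, as Greselin, Pasquazzi and Zitikis (2010) had done for the Zenga index. We know of no later improvement of this theorem.

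More is known about related functionals. Greselin, Pasquazzi and Zitikis (2014) constructed a modified estimator of the Zenga index for heavy tails, and Fontanari, Taleb and Cirillo (2018) obtained stable limits for the Gini index. Wei and Zitikis (2022) linearized integrated quantiles under minimal smoothness. Recently, Beare and Kaji (2026) proved that the Lorenz process converges in $L^1$ at the root-$n$ rate if and only if $\E X^2<\infty$, and they also treated the bootstrap and infinite variance. These results do not carry over to $D_F$, because the denominator $M(p)$ vanishes at $p=0$. In fact, we will see that the finite variance criterion is false for $D_F$.

Here we remove both hypotheses of the theorem of Davydov and Greselin, determine exactly when its conclusion of normality holds, and find the optimal rate of convergence under its original moment assumption. The main device is to cut the integral defining $D_F$ at a point matched to the fluctuations of the sample mean. Below that point, both the estimator and its linear part are negligible by a first moment bound.

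Section \ref{estimators} recalls the estimators and their influence function. Section \ref{main} contains the theorems, and the lemmas on which they rest are proved in Section \ref{lemmas}. Section \ref{examples} treats Pareto-type incomes and gives the examples that establish optimality. Section \ref{conclusion} concludes.

\section{Estimators}\label{estimators}

Let $X_1,\dots,X_n$ be independent copies of $X$, with mean $\Xb$ and empirical cdf $F_n$. Define $S_n,L_n,M_n,G_n$ from $F_n$, with $G_n=1$ if $\Xb=0$. The two estimators of Davydov and Greselin (2017) are
\[
\Dn=1-\int_0^1G_n(p)\,dp,\qquad \widetilde D_n=1-\frac1n\sum_{i=1}^nG_n(i/n).
\]
Monotonicity of $G_n$ gives $0\le\Dn-\widetilde D_n\le1/n$ for every sample. This difference is absorbed by all the error terms below, so our results hold for $\widetilde D_n$ as well.

For $0<t<1$ put
\[
\omega_1(t)=\int_t^1\frac{dp}{M(p)},\qquad
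\omega_2(t)=\int_{1-t}^1\frac{L(p)}{M(p)^2}\,dp,\qquad \omega=\omega_1-\omega_2,
\]
and let $c_F=\omega_2(1-)\in(0,\infty]$. The influence function is
\begin{equation}\label{h}
h(y)=\int_0^\infty\big[\ind\{y\le x\}-F(x)\big]\,\omega(F(x))\,dx ,
\end{equation}
where, as in all integrals involving these weights, $x$ is restricted to $\{0<F(x)<1\}$. By Lemma \ref{Lh}, $h(X)$ is always integrable and centered. We set
\[
\sigma_F^2=\E h(X)^2\in[0,\infty].
\]
The same lemma shows that $\sigma_F>0$ unless $X$ takes at most two values. When $\sigma_F$ is finite,
\begin{equation}\label{sigma}
\sigma_F^2=2\int_0^\infty\Big[\int_0^yF(x)\,\omega(F(x))\,dx\Big]S(y)\,\omega(F(y))\,dy .
\end{equation}
These formulas are those of Davydov and Greselin (2017), with two corrections to the arXiv text. Their statement has $\omega_1+\omega_2$, although their proof produces the difference, and their variance lacks the factor $2$.

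We write $h_n$ and $\sigma_n^2=n^{-1}\sum_ih_n(X_i)^2$ for the influence function and the variance associated with $F_n$, both taken to be $0$ if $\Xb=0$.

\section{Inferential results}\label{main}

Our only standing assumption is $0<\mu_F<\infty$. In particular, $F$ may have atoms and gaps in its support. By scale invariance we take $\mu_F=1$ in the proofs of Sections \ref{main} and \ref{lemmas}, so that $L(p)\le p\le M(p)$. We also write $X=Q(1-U)$ with $U$ uniform on $(0,1)$, and similarly for the $X_i$. Then
\begin{equation}\label{U}
x<X\iff U<S(x),\qquad\text{and}\qquad UX\le M(U)\le1 .
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line, and $\|\cdot\|_j$ is the norm of $L^j(\Prob)$. We often use the function $\phi(z)=\min(|z|,z^2)$, which satisfies
\begin{equation}\label{phi}
\phi(a+b)\le2\phi(a)+2\phi(b),\qquad \phi(a+b)\le\phi(a)+2|b| .
\end{equation}

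\subsection{Asymptotic representation of $\Dn$}

Define the remainder $R_n$ by
\[
\Dn-D_F=\hb+R_n,\qquad \hb=\frac1n\sum_{i=1}^nh(X_i),
\]
and put
\[
r_n=\frac1{n\mu_F}\,\E\Big(\sum_{i=1}^nX_i^2\Big)^{1/2},\qquad
\lambda_n(F)=\frac1{\mu_F}\int_0^1Q(1-u)\log\Big(1+\frac1{nu}\Big)du .
\]
The Cauchy--Schwarz inequality gives $n^{-1/2}\le r_n\le n^{-1/2}\|X\|_2/\mu_F$. Moreover $r_n\to0$ in all cases, since $\mu_Fr_n\le xn^{-1/2}+\E(X-x)_+$ for every $x\ge0$.

\begin{theorem}\label{Trep}
For every $F$ with $0<\mu_F<\infty$:
\begin{itemize}
\item[(a)] $R_n=\oP(r_n)$;
\item[(b)] $\E|R_n|\le C\lambda_n(F)$ for all $n$, where $C$ is an absolute constant;
\item[(c)] if $\E X^k<\infty$ for some $k>1$, then $\lambda_n(F)$ and $\E|R_n|$ are $o(n^{1/k-1})$.
\end{itemize}
\end{theorem}

With $k=2$, part (c) already gives the representation of Davydov and Greselin with $\delta=0$, without continuity, and with convergence in mean.

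\begin{proof}
\textit{Step 1: an exact decomposition.} For a Borel set $I\subset[0,\infty)$ and $0<\eta\le1$, let
\begin{gather*}
A_n^I(p)=\int_I\ind\{F<p\}(S_n-S)\,dx,\qquad B_n^I(p)=\int_I\ind\{S\le p\}(S_n-S)\,dx,\\
K_n^I(\eta)=\int_I(F_n-F)^2\Big(\frac1{F\vee\eta}+\frac1{S\vee\eta}\Big)dx .
\end{gather*}
We drop the superscript when $I=[0,\infty)$. The Vervaat process and its counterpart for the upper tail are
\[
V_n=L_n-L-A_n,\qquad V_n^*=B_n-(M_n-M).
\]
Put $\Xi_n=|L_n-L|+|M_n-M|$. Since $L_n=G_nM_n$,
\begin{equation}\label{Gdiff}
G_n-G=\frac{(L_n-L)-G_n(M_n-M)}{M},\qquad |G_n-G|\le\min\Big(1,\frac{\Xi_n}M\Big).
\end{equation}
By Lemma \ref{Lh}(a), $\hb=\int_0^1(GB_n-A_n)M^{-1}dp$. Using \eqref{Gdiff} on $[\eta,1]$, we obtain
\begin{equation}\label{dec}
R_n=R_n^{(1)}+R_n^{(2)}-R_n^{(3)},
\end{equation}
where
\begin{gather*}
R_n^{(1)}=\int_0^\eta\Big(G-G_n-\frac{GB_n-A_n}M\Big)dp,\\
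R_n^{(2)}=\int_\eta^1(G_n-G)\frac{M_n-M}M\,dp,\qquad
R_n^{(3)}=\int_\eta^1\frac{V_n+GV_n^*}M\,dp .
\end{gather*}
Lemma \ref{Lh}(a) bounds $\E|A_n|$ and $\E|B_n|$ by $2M$. Together with Lemma \ref{LV}, this gives
\begin{equation}\label{R13}
\E|R_n^{(1)}|\le5\eta,\qquad 0\le R_n^{(3)}\le K_n(\eta),\qquad \E K_n(\eta)\le\frac{2M(\eta)}{n\eta}.
\end{equation}

\textit{Step 2: proof of (a).} Fix $\epsilon\in(0,1)$ and take $\eta=\epsilon r_n$. Since $nr_n^2\ge1$ and $M(\eta)\to0$, we have $\E K_n(\eta)\le2M(\eta)r_n/\epsilon=o(r_n)$. By \eqref{Gdiff} and Lemma \ref{LXi},
\[
|R_n^{(2)}|\le\sup_p\Xi_n(p)\int_\eta^1\frac{\Xi_n(p)}{pM(p)}\,dp=\oP(r_n).
\]
Hence $\limsup_n\Prob\{|R_n|>tr_n\}\le10\epsilon/t$ for every $t>0$. Now let $\epsilon\to0$.

\textit{Step 3: proof of (b).} Take $\eta=1/n$ and define
\[
\cE_n(I)=\int_0^1\Big[\phi\Big(\frac{A_n^I}M\Big)+\phi\Big(\frac{B_n^I}M\Big)\Big]dp+K_n^I(1/n).
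\]
We have $\Xi_n\le|A_n|+|B_n|+V_n+V_n^*$. By \eqref{Gdiff} and \eqref{phi}, the integrand of $R_n^{(2)}$ is therefore bounded in absolute value by
\[
\phi(\Xi_n/M)\le2\phi(A_n/M)+2\phi(B_n/M)+2(V_n+V_n^*)/M .
\]
Using $|z|\le1+\phi(z)$ in $R_n^{(1)}$, and Lemma \ref{LV} for the Vervaat terms, we get
\begin{equation}\label{env}
|R_n|\le\frac3n+3\,\cE_n\big([0,\infty)\big).
\end{equation}
Lemma \ref{LE}(a) now yields (b).

\textit{Step 4: proof of (c).} If $\E X^k<\infty$, then $q(u)=u^{1/k}Q(1-u)$ is bounded and tends to $0$ as $u\to0$. By dominated convergence,
\[
n^{1-1/k}\lambda_n(F)=\int_0^nq(t/n)\,t^{-1/k}\log(1+1/t)\,dt\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Limit laws and asymptotic normality of $\Dn$}

The remainder is small enough for the linear part to determine all possible limit laws.

\begin{theorem}\label{Ttransfer}
Let $0<\sigma_F\le\infty$, and let $d_n$ be any positive numbers. Along any subsequence, $(\Dn-D_F)/d_n$ is tight if and only if $\hb/d_n$ is tight. In that case their difference tends to $0$ in probability.
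\end{theorem}

\begin{corollary}\label{Cclt}
The following statements are equivalent:
\begin{itemize}
\item[(i)] $\sigma_F<\infty$;
\item[(ii)] $\sqrt n(\Dn-D_F)$ converges in law to a (possibly degenerate) normal distribution;
\item[(iii)] $\sqrt n(\Dn-D_F)$ is tight along some subsequence.
\end{itemize}
The limit in (ii) is then $\cN(0,\sigma_F^2)$. Moreover, when $\sigma_F>0$, there exist $d_n>0$ with $(\Dn-D_F)/d_n\Longrightarrow\cN(0,1)$ if and only if $h(X)$ is in the domain of attraction of the normal law.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{Ttransfer} and Corollary \ref{Cclt}]
Lemma \ref{Ls} provides numbers $s_n>0$ such that $r_n=O(s_n)$, $\sqrt n\,s_n\to\sigma_F$, and $\Prob\{\hb\le-cs_n\}\ge c$ for large $n$. By Theorem \ref{Trep}(a), $R_n=\oP(s_n)$, so that also
\[
\Prob\{\Dn-D_F\le-cs_n/2\}\ge c/2\qquad\text{for large }n.
\]
Tightness of either sequence thus forces $s_n=O(d_n)$ along the subsequence, and then $R_n/d_n=\oP(1)$. This proves the theorem and the last assertion of the corollary. Taking $d_n=n^{-1/2}$ shows that (iii) implies (i).

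If (i) holds, then $\E X^2<\infty$ by Lemma \ref{Lh}(b). So $R_n=\oP(n^{-1/2})$, and (ii) follows from the central limit theorem. Clearly (ii) implies (iii).
\end{proof}

We next express condition (i) in terms of moments of $X$.

\begin{theorem}\label{Tmom}
\begin{itemize}
\item[(a)] If $\sigma_F<\infty$, then $\E X^2<\infty$. The converse holds when $c_F<\infty$.
\item[(b)] If $\E(X\log^+X)^2<\infty$, then $\sigma_F<\infty$.
\item[(c)] Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\liminf_{x\to\infty}\psi(x)/(x\log x)^2=0$. Then there is an absolutely continuous $F$ with $\E\psi(X)<\infty$ and $\sigma_F=\infty$.
\end{itemize}
\end{theorem}

In particular, there are distributions with finite variance for which no subsequence of $\sqrt n(\Dn-D_F)$ is tight.

\begin{proof}
Part (a) follows from Lemma \ref{Lh}(b). So does part (b), because separating the cases $X>U^{-1/4}$ and $X\le U^{-1/4}$ gives
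\[
X\log(1/U)\le4X\log^+X+U^{-1/4}\log(1/U).
\]
The example for (c) is built in Section \ref{optimal}.
\end{proof}

\subsection{Rate of the normal approximation}

When $0<\sigma_F<\infty$, let
\[
\Delta_n=\sup_z\big|\Prob\{\sqrt n(\Dn-D_F)\le\sigma_Fz\}-\Phi(z)\big|,
\]
where $\Phi$ is the standard normal cdf.

\begin{theorem}\label{Trate}
Let $k>2$.
\begin{itemize}
\item[(a)] If $\E X^k<\infty$ and $\sigma_F>0$, then $\Delta_n=o(n^{1/k-1/2})$.
\item[(b)] For every positive sequence $\epsilon_n\to0$ there is an absolutely continuous $F$ with $\E X^k<\infty$ such that, for infinitely many $n$,
\[
\Delta_n\ge\epsilon_nn^{1/k-1/2}\qquad\text{and}\qquad\E|R_n|\ge\epsilon_nn^{1/k-1}.
\]
\end{itemize}
\end{theorem}

Thus no finite number of moments guarantees the classical rate $n^{-1/2}$.

\begin{proof}
We prove (a) here and (b) in Section \ref{optimal}. Choose $m$ with $3-2/k<m<\min(k,3)$. Lemma \ref{Lh}(b) and H\"older's inequality give $\E|h(X)|^m<\infty$. The Berry--Esseen theorem for $m$ moments (Petrov, 1995, Chapter 5) yields
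\begin{equation}\label{BE}
\sup_z\big|\Prob\{\sqrt n\,\hb\le\sigma_Fz\}-\Phi(z)\big|=O(n^{1-m/2}),\qquad 1-\frac m2<\frac1k-\frac12 .
\end{equation}
It remains to bound $\sup_z\Prob\{|\hb-z|\le|R_n|\}$, which dominates the uniform distance between the cdf's of $\hb$ and $\hb+R_n$.

Fix $x_*$ so large that $F(x_*)>0$ and $h(X)$ is nondegenerate given $X\le x_*$. Put $\tau_n=n^{1/(2k)-1}$ and $\cE_n^+=\cE_n((x_*,\infty))$. By \eqref{env} and \eqref{phi},
\[
|R_n|\le3/n+6\,\cE_n([0,x_*])+6\,\cE_n^+ .
\]
Lemma \ref{LE}(b), with $j$ large, and Markov's inequality show that $|R_n|\le\tau_n+6\cE_n^+$ outside an event of probability $O(1/n)$.

Let $\mathcal G$ be generated by $X_1\vee x_*,\dots,X_n\vee x_*$. Both $\cE_n^+$ and $N=\#\{i:X_i\le x_*\}$ are $\mathcal G$-measurable. Given $\mathcal G$, the variable $n\hb$ is a constant plus a sum of $N$ i.i.d.\ variables with a fixed nondegenerate law. By the Kolmogorov--Rogozin inequality (Petrov, 1995, Chapter 2), such a sum falls in any given interval of length $t$ with probability at most $C(1+t)/\sqrt N$. Since $\Prob\{N<nF(x_*)/2\}=O(1/n)$, we obtain
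\[
\sup_z\Prob\{|\hb-z|\le|R_n|\}\le C\big(n^{-1/2}+\sqrt n\,\tau_n+\sqrt n\,\E\cE_n^+\big).
\]
This is $o(n^{1/k-1/2})$ by Lemma \ref{LE}(a) and Theorem \ref{Trep}(c).
\end{proof}

\subsection{The empirical variance and the bootstrap}

Let $\Dn^*$ be the estimator computed from $n$ draws with replacement from the sample, and let $\Prob^*$ denote probability given the sample. In ratios we set $0/0=0$, and otherwise $z/0=\pm\infty$ according to the sign of $z$.

\begin{theorem}\label{Tstud}
Let $0<\sigma_F\le\infty$.
\begin{itemize}
\item[(a)] If $\sigma_F<\infty$, then $\sigma_n\to\sigma_F$ in probability.
\item[(b)] $\sqrt n(\Dn-D_F)/\sigma_n\Longrightarrow\cN(0,1)$ if and only if $h(X)$ is in the domain of attraction of the normal law.
\item[(c)] Under the condition in (b),
\[
\sup_z\big|\Prob^*\{\Dn^*-\Dn\le z\}-\Prob\{\Dn-D_F\le z\}\big|=\oP(1).
\]
\end{itemize}
\end{theorem}

\begin{proof}
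Let $\sd(f)$ be the standard deviation of a function $f$ under $F_n$. This is a seminorm, and $\sigma_n=\sd(h_n)$. Lemma \ref{Lvar} gives
\begin{equation}\label{sd}
|\sigma_n-\sd(h)|\le\sd(h_n-h)=\oP(\sqrt n\,r_n).
\end{equation}
If $\sigma_F<\infty$, then $\sqrt n\,r_n$ is bounded, and (a) follows from the law of large numbers.

For (b), take $s_n,Z_n,W_n$ from Lemma \ref{Ls}. We have $\sd(h)^2=ns_n^2(W_n^2-Z_n^2/n)$, and $Z_n$ is tight. By Theorem \ref{Trep}(a) and \eqref{sd},
\[
\Big(\frac{\Dn-D_F}{s_n},\frac{\sigma_n}{\sqrt n\,s_n}\Big)=(Z_n,W_n)+\oP(1).
\]
For each $\epsilon>0$, the map $(z,w)\mapsto\arctan(z/w)$ is uniformly continuous on $\{w\ge0,\ |z|\vee w\ge\epsilon\}$. Lemma \ref{Ls}(c) therefore gives
\[
\arctan\frac{\sqrt n(\Dn-D_F)}{\sigma_n}-\arctan\frac{\sum_ih(X_i)}{(\sum_ih(X_i)^2)^{1/2}}=\oP(1).
\]
Gin\'e, G\"otze and Mason (1997) proved that a self-normalized sum of i.i.d.\ variables converges to $\cN(0,1)$ if and only if the variables are centered and in the domain of attraction of the normal law. This proves (b).

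For (c), choose $d_n$ with $\hb/d_n\Longrightarrow\cN(0,1)$. The proof of Theorem \ref{Ttransfer} shows that $r_n=O(d_n)$. By the classical normal convergence criterion and Raikov's theorem,
\[
\max_i|h(X_i)|=\oP(nd_n),\qquad \sum_ih(X_i)^2=(nd_n)^2\big(1+\oP(1)\big).
\]
Lindeberg's theorem then shows that the centered bootstrap mean of $h$, divided by $d_n$, has a conditional law tending to $\cN(0,1)$ in probability. We may replace $h$ by $h_n$, since the conditional variance of the difference is $\sd(h_n-h)^2/(nd_n^2)=\oP(1)$.

By Theorem \ref{Trep}(b) applied to $F_n$, it remains to show that $\lambda_n(F_n)=\oP(d_n)$. The numbers $\gamma_j=\int_{j-1}^j\log(1+1/t)\,dt$ are square summable. In terms of the order statistics, for every fixed $m$,
\[
\Xb\,\lambda_n(F_n)=\frac1n\sum_{j=1}^n\gamma_jX_{n-j+1:n}
\le\frac{X_{n:n}}n\sum_{j\le m}\gamma_j+\frac1n\Big(\sum_iX_i^2\Big)^{1/2}\Big(\sum_{j>m}\gamma_j^2\Big)^{1/2}.
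\]
The first term is $\oP(d_n)$, because $X_{n:n}\le C(1+\max_i|h(X_i)|)$ by Lemma \ref{Lh}(b). The second has expectation $r_n(\sum_{j>m}\gamma_j^2)^{1/2}$. Letting $m\to\infty$ completes the proof.
\end{proof}

\section{Proofs}\label{lemmas}

For $y\ge0$ define
\[
a_p(y)=\int_0^\infty\ind\{F(x)<p\}\big[\ind\{y>x\}-S(x)\big]dx,
\]
and define $b_p(y)$ in the same way with $\ind\{S(x)\le p\}$ in place of $\ind\{F(x)<p\}$. Their sample means are $A_n(p)$ and $B_n(p)$. For $0\le\eta\le1$, put
\[
h^\eta(y)=\int_\eta^1\frac{G(p)b_p(y)-a_p(y)}{M(p)}\,dp,\qquad
g(y)=\int_0^yF(x)\,\omega_2(F(x))\,dx .
\]

\begin{lemma}\label{Lh}
\begin{itemize}
\item[(a)] $\E|a_p(X)|$ and $\E|b_p(X)|$ are at most $2M(p)$. Moreover $h(X)=h^0(X)$ a.s., $\E h(X)=0$, and $\E|h(X)-h^\eta(X)|\le4\eta$.
\item[(b)] Almost surely,
\[
g(X)-2\le h(X)\le g(X)+\log\frac1{1-U},\qquad 0\le g(X)\le X\min\Big(c_F,\log\frac1U\Big),
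\]
and $X\le C(1+|h(X)|)$ with $C$ depending on $F$. If $X$ is unbounded, then $h(y)/y\to c_F$ as $y\to\infty$.
\item[(c)] If the support of $F$ has at least three points, then $\sigma_F>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\E|\ind\{X>x\}-S(x)|=2F(x)S(x)$, and
\[
\int_{\{F<p\}}FS\,dx\le p\le M(p),\qquad \int_{\{S\le p\}}S\,dx\le M(p).
\]
This gives the bounds. It also shows that the double integral defining $h^0(X)$ converges absolutely in mean, so Fubini's theorem gives \eqref{h} and $\E h(X)=0$.

(b) Splitting \eqref{h} at $X$, we get
\[
h(X)=g(X)+\int_X^\infty S\,\omega_1(F)\,dx-\int_0^XF\,\omega_1(F)\,dx-\int_X^\infty S\,\omega_2(F)\,dx .
\]
Since $\omega_1(t)\le\log(1/t)$ and $\omega_2(t)\le\log(1/(1-t))$, the upper bounds follow from \eqref{U}. Each of the two subtracted integrals is at most $1$. Indeed $F\log(1/F)\le S$, and
\[
\int_0^\infty S\,\omega_2(F)\,dx=\int_0^1\frac{G(p)}{M(p)}\int_{\{S\le p\}}S\,dx\,dp\le1 .
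\]
If $X$ is unbounded, then $F(x)\omega_2(F(x))\to c_F>0$ and $h-g$ is bounded near infinity. Hence $h(y)/y\to c_F$, which implies $X\le C(1+|h(X)|)$. For bounded $X$ this last inequality is trivial.

(c) If $h(X)=0$ a.s., there are support points $y_1<y_2<y_3$ at which $h$ is defined and vanishes. On $[y_1,y_3]$, the function $h$ is a primitive of $-\omega(F(x))$, and $\omega$ is strictly decreasing. So $h$ is convex there, and hence identically zero. This forces $F$ to be constant on $(y_1,y_3)$, contradicting the choice of $y_2$.
\end{proof}

The next lemma is a weighted version of the identity for the area under the Vervaat process in Beare and Kaji (2026, Lemma 2.4).

\begin{lemma}\label{LV}
We have $V_n,V_n^*\ge0$ and, for $0<\eta\le1$,
\[
\int_\eta^1\frac{V_n(p)+V_n^*(p)}p\,dp\le K_n(\eta),\qquad \E K_n(\eta)\le\frac{2M(\eta)}{n\eta}.
\]
\end{lemma}

\begin{proof}
Let $\kappa_p(a,b)=b\wedge p-a\wedge p+(a-b)\ind\{b<p\}$. By \eqref{LM}, $V_n(p)=\int_0^\infty\kappa_p(F_n,F)\,dx$. The same formula gives $V_n^*$, with $(S_n,S)$ in place of $(F_n,F)$ and $\ind\{b\le p\}$ in place of $\ind\{b<p\}$. Both kernels are nonnegative by concavity. For $p\ne b$ they equal $|a-p|$ if $p$ lies between $a$ and $b$, and $0$ otherwise. Consequently
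\[
\int_\eta^1\kappa_p(a,b)\,\frac{dp}p\le\frac{(a-b)^2}{b\vee\eta}.
\]
Indeed, if $a\ge b$, only $p\ge b\vee\eta$ contributes. If $a<b$, the integral vanishes unless $b>\eta$, and $(p-a)/p\le(b-a)/b$ for $a<p<b$. Integrating in $x$ gives the first inequality. Finally, $\E(F_n-F)^2=FS/n$, so
\[
n\,\E K_n(\eta)\le\int_0^\infty\Big(S+\frac{S\wedge\eta}\eta\Big)dx=1+\frac{M(\eta)}\eta\le\frac{2M(\eta)}\eta .\qedhere
\]
\end{proof}

\begin{lemma}\label{LXi}
\begin{itemize}
\item[(a)] $\E\sup_p\Xi_n(p)\le12r_n$ and $\|\sup_p\Xi_n(p)\|_2\le12\|X\|_2/\sqrt n$.
\item[(b)] If $\eta=\epsilon r_n$ with $\epsilon\in(0,1)$ fixed, then
$\displaystyle J_n:=\int_\eta^1\frac{\Xi_n(p)}{pM(p)}\,dp=\oP(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) From \eqref{LM} we get the variational formula $M(p)=\min_{t\ge0}[pt+\E(X-t)_+]$ of Rockafellar and Uryasev (2000). Also $L(p)=M(1)-M(1-p)$. Both identities hold for $F_n$ too, so
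\[
\sup_p\Xi_n(p)\le3\sup_{t\ge0}\Big|\frac1n\sum_i(X_i-t)_+-\E(X-t)_+\Big| .
\]
By symmetrization, the $L^1$ and $L^2$ norms of the last supremum are at most twice those of $\sup_t|n^{-1}\sum_i\varepsilon_i(X_i-t)_+|$, where the $\varepsilon_i$ are independent random signs. Condition on the sample and label it in decreasing order. Then $(X_i-t)_+=\theta_iX_i$ with $1\ge\theta_1\ge\dots\ge\theta_n\ge0$. Summation by parts bounds the symmetrized supremum by $n^{-1}\max_j|\sum_{i\le j}\varepsilon_iX_i|$. By Doob's inequality, its conditional $L^2$ norm is at most $2n^{-1}(\sum_iX_i^2)^{1/2}$. Both bounds follow.

(b) If $X$ is unbounded, then $p/M(p)$ is bounded by $1$ and tends to $0$ as $p\to0$. Thus $\int_\eta^1dp/(pM(p))=o(1/\eta)$, and (a) gives $\E J_n\to0$.

Suppose now that $X\le x_*$. For $a\ge0$ and $b>0$ we have
\begin{equation}\label{wedge}
|a\wedge p-b\wedge p|\le\min(1,p/b)\,|a-b| .
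\end{equation}
This is clear if $b\le p$. If $b>p$, the left side is $(p-a)_+\le(p-ap/b)_+$. It follows that $\E|F_n\wedge p-F\wedge p|$ and $\E|S_n\wedge p-S\wedge p|$ are at most $\sqrt{p/n}$. By \eqref{LM}, $\E\Xi_n(p)\le2x_*\sqrt{p/n}$, and so $\E J_n\le4x_*/\sqrt{n\eta}\to0$.
\end{proof}

\begin{lemma}\label{LE}
\begin{itemize}
\item[(a)] $1/n+\E\cE_n(I)\le C\lambda_n(F)$ for all $n$ and $I$, with an absolute constant $C$.
\item[(b)] For fixed $x_*<\infty$ and $j\ge2$, we have $\|\cE_n([0,x_*])\|_j=O(n^{-1}\log n)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Both $X$ and $1/(1+nU)$ are nonincreasing functions of $U$, so they are nonnegatively correlated. Hence
\begin{equation}\label{lam}
\lambda_n(F)=\E\Big[X\log\Big(1+\frac1{nU}\Big)\Big]\ge\E\frac X{1+nU}\ge\max\Big\{\frac{M(1/n)}2,\ \int_0^1\frac{dp}{1+np}\Big\}.
\end{equation}
This takes care of $1/n\le M(1/n)$ and, by Lemma \ref{LV}, of $\E K_n^I(1/n)\le2M(1/n)$.

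Let $\chi(y)=y\min(1,y/n)$. If $\overline Y_n$ is the mean of $n$ independent copies of an integrable $Y\ge0$, then truncation at $n$ and \eqref{phi} give
\begin{equation}\label{chi}
\E\phi(\overline Y_n-\E Y)\le\frac1n\E[Y^2;Y\le n]+4\,\E[Y;Y>n]\le4\,\E\chi(Y).
\end{equation}

To treat $B_n^I(p)/M(p)$, apply \eqref{chi} to $Y_p=M(p)^{-1}\int_I\ind\{S(x)\le p,\ x<X\}\,dx$. By \eqref{U}, $Y_p$ vanishes unless $X>0$ and $U<p$, and in that case $M(p)\ge\max(p,UX)$. Thus $Y_p\le1/\max(p/X,U)$. Since $\chi(1/t)\le2/(t(1+nt))$, the substitution $t=p/X$ gives
\[
\int_0^1\chi(Y_p)\,dp\le X\Big[\frac2{1+nU}+\int_U^\infty\frac{2\,dt}{t(1+nt)}\Big]\le4X\log\Big(1+\frac1{nU}\Big).
\]
The expectation of the right side is $4\lambda_n(F)$.

To treat $A_n^I(p)/M(p)$ for $p\le1/2$, take $Y=M(p)^{-1}\int_I\ind\{F(x)<p,\ X\le x\}\,dx$. The set $\{x\ge0:F(x)<p\}$ has length $Q(p)\le2$, so $Y\le2/p$ and $\E Y\le2$. Hence
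\[
\E\chi(Y)\le2\min\big(1,2/(np)\big)\le6/(1+np).
\]
For $p>1/2$, take $Y=M(p)^{-1}\int_I\ind\{F(x)<p,\ x<X\}\,dx$. Then $Y\le2X\le2/U$, so $\chi(Y)\le6X/(1+nU)$. Integrating in $p$ and using \eqref{lam} proves (a).

(b) If $\min(F(x),S(x))\le p$, Rosenthal's inequality (Petrov, 1995, Chapter 2) gives
\begin{equation}\label{ros}
\|F_n(x)-F(x)\|_j\le C_jn^{-1}\max\{(np)^{1/2},(np)^{1/j}\}.
\end{equation}
Let $I=[0,x_*]$. By Minkowski's inequality, $\|A_n^I(p)\|_j$ and $\|B_n^I(p)\|_j$ are at most $x_*$ times this bound. For $p\le1/n$ we use $\phi(z)\le|z|$. For $p>1/n$ we use $\phi(z)\le z^2$ and \eqref{ros} with exponent $2j$. The integral term of $\cE_n(I)$ then has $L^j$ norm at most
\[
C\int_0^{1/n}(np)^{1/j-1}dp+C\int_{1/n}^1\frac{dp}{np}=O(n^{-1}\log n).
\]
Finally, \eqref{ros} with exponent $2j$ and with $p=F(x)\vee n^{-1}$ or $p=S(x)\vee n^{-1}$ gives $\|K_n^I(1/n)\|_j=O(1/n)$.
\end{proof}

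Suppose now that $\sigma_F>0$. The function $t\mapsto\E\phi(h(X)/t)$ decreases continuously and strictly from $\infty$ to $0$, so there is a unique $s_n>0$ with
\[
n\,\E\phi\big(h(X)/(ns_n)\big)=1 .
\]
The sequence $ns_n$ is the $K$-function of Klass (1980), and it increases to infinity. Put
\[
\xi_i=\frac{h(X_i)}{ns_n},\qquad Z_n=\sum_{i=1}^n\xi_i=\frac{\hb}{s_n},\qquad W_n=\Big(\sum_{i=1}^n\xi_i^2\Big)^{1/2}.
\]

\begin{lemma}\label{Ls}
Let $0<\sigma_F\le\infty$.
\begin{itemize}
\item[(a)] $\sqrt n\,s_n\to\sigma_F$, $\E|Z_n|\le3$, and $r_n=O(s_n)$.
\item[(b)] For some $c>0$, $\Prob\{Z_n\le-c\}\ge c$ for all large $n$.
\item[(c)] $\lim_{\epsilon\to0}\limsup_n\Prob\{|Z_n|\le\epsilon,\ W_n\le\epsilon\}=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By definition, $ns_n^2=\E\min(ns_n|h(X)|,h(X)^2)$, which increases to $\sigma_F^2$. The definition also reads
\[
n\E[\xi_1^2;|\xi_1|\le1]+n\E[|\xi_1|;|\xi_1|>1]=1 .
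\]
Truncating the $\xi_i$ at $1$ thus gives $\E|Z_n|\le3$ and $\E W_n\le2$. By Lemma \ref{Lh}(b), $r_n\le C(n^{-1/2}+s_n\E W_n)=O(s_n)$.

(b) Lemma \ref{Lh}(b) gives $h(X)\ge-2$, so $\xi_i\ge-2/(ns_n)\to0$. For $z\ge-1$ we have $c\phi(z)\le e^{-z}-1+z\le C\phi(z)$. As $\E\xi_1=0$, it follows that, for large $n$,
\[
\E e^{-Z_n}\ge(1+c/n)^n\ge1+c,\qquad \E e^{-2Z_n}\le(1+4C/n)^n\le e^{4C}.
\]
By the Cauchy--Schwarz inequality, $\Prob\{e^{-Z_n}\ge1+c/2\}\ge(c/2)^2e^{-4C}$.

(c) For $z\ge-1/2$ we have $e^{z-z^2}\le1+z-c\phi(z)$. Indeed, $1+z-e^{z-z^2}$ is positive there for $z\ne0$, and it is equivalent to $z^2/2$ at $0$ and to $z$ at infinity. Fix $\epsilon\in(0,1)$. For large $n$ we may take $z=\xi_i/\epsilon$, and $\phi(\xi_i/\epsilon)\ge\phi(\xi_i)/\epsilon$. Hence
\[
\E\exp\big(Z_n/\epsilon-W_n^2/\epsilon^2\big)\le e^{-c/\epsilon}.
\]
By Markov's inequality, the probability in (c) is at most $e^{2-c/\epsilon}$.
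\end{proof}

\begin{lemma}\label{Lvar}
For every $F$, we have $\sd(h_n-h)=\oP(\sqrt n\,r_n)$.
\end{lemma}

\begin{proof}
We work on the event $\Xb\ge1/2$, whose probability tends to $1$. On it, $M_n(p)\ge p/2$. Fix $\epsilon\in(0,1)$, let $\eta=\epsilon r_n$, and let $h_n^\eta$ be the analogue of $h^\eta$ for $F_n$. For any $f$ we have $\sd(f)\le n^{-1/2}\sum_i|f(X_i)|$. Applying Lemma \ref{Lh}(a), which is scale invariant, to $F_n$ and to $F$ gives
\begin{equation}\label{trunc}
\sd(h_n-h_n^\eta)\le4\sqrt n\,\eta,\qquad \E\,\sd(h-h^\eta)\le4\sqrt n\,\eta .
\end{equation}

The function $h^\eta$ is a primitive of
\[
x\longmapsto\int_{S(x)\vee\eta}^1\frac GM\,dp-\int_{F(x)\vee\eta}^1\frac{dp}M,
\]
and similarly for $h_n^\eta$. We have $|1/M_n-1/M|\le2\Xi_n/(pM)$ and, by \eqref{Gdiff}, $|G_n/M_n-G/M|\le3\Xi_n/(pM)$. The Lipschitz constant of $h_n^\eta-h^\eta$ is therefore at most
\[
5J_n+\sup_x\Big|\log\frac{S_n(x)\vee\eta}{S(x)\vee\eta}\Big|+\sup_x\Big|\log\frac{F_n(x)\vee\eta}{F(x)\vee\eta}\Big| .
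\]
The first term is $\oP(1)$ by Lemma \ref{LXi}(b). For the others, recall that if $\Gamma_n$ is a uniform empirical cdf, then $\Gamma_n(t)/t$ is a reverse martingale. Doob's inequality gives
\[
\E\sup_{t\ge\eta}\big(\Gamma_n(t)/t-1\big)^2\le\frac4{n\eta}\longrightarrow0 .
\]
By monotonicity of $\Gamma_n$, the ratio $(\Gamma_n(t)\vee\eta)/(t\vee\eta)$ tends to $1$ in probability, uniformly on $[0,1]$. Applying this to the $U_i$ and to the $1-U_i$ shows that both suprema are $\oP(1)$. Hence
\[
\sd(h_n^\eta-h^\eta)\le\oP(1)\Big(\frac1n\sum_iX_i^2\Big)^{1/2}=\oP(\sqrt n\,r_n).
\]
Combine this with \eqref{trunc} and let $\epsilon\to0$.
\end{proof}

\section{The inequality measure under heavy tails}\label{examples}

In this section we no longer normalize the mean.

\subsection{Pareto-type incomes}

Let $S$ be regularly varying with index $-\alpha$, where $\alpha>1$. Then $Q(1-p)$ is regularly varying at $0$ with index $-1/\alpha$. Since $L(p)/M(p)^2\le\mu_F/(p\,Q(1-p)^2)$, we have $c_F<\infty$. In this class, therefore, root-$n$ normality is equivalent to $\E X^2<\infty$.

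By Lemma \ref{Lh}(b), $h(X)$ is bounded below and $\Prob\{h(X)>t\}\sim S(t/c_F)$ as $t\to\infty$. The classical description of domains of attraction, with Theorems \ref{Ttransfer} and \ref{Tstud}, now gives the following.
\begin{itemize}
\item If $\alpha\ge2$, the studentized estimator is asymptotically standard normal and the bootstrap is consistent. This includes the Pareto law with $\alpha=2$, whose variance is infinite.
\item If $1<\alpha<2$, then
\[
\frac{n(\Dn-D_F)}{Q(1-1/n)}\Longrightarrow c_F\,\zeta_\alpha,
\]
where $\zeta_\alpha$ is the $\alpha$-stable limit in law of $n(\Xb-\mu_F)/Q(1-1/n)$. The studentized estimator is not asymptotically standard normal.
\end{itemize}

\subsection{Optimality of the conditions and rates}\label{optimal}

Both examples consist of widely separated income classes. Let $F$ be the mixture, with weights $u_j>0$, of the uniform laws on $[x_j,2x_j]$, $j\ge0$. Write $e_j=u_jx_j$, and require
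\begin{equation}\label{mix}
x_0=1,\qquad e_1\le1/2,\qquad x_j\ge8x_{j-1}\quad\text{and}\quad e_{j+1}\le e_j/2\quad\text{for }j\ge1 .
\end{equation}
Then $u_0=1-\sum_{j\ge1}u_j\ge7/8$, the mean is finite, and $M(p)\ge L(p)\ge p$. Also $\sigma_F>0$ by Lemma \ref{Lh}(c). For $j\ge1$,
\begin{equation}\label{mix2}
S(2x_{j-1})\le2u_j\le e_j,\qquad
M(p)\le2x_{j-1}p+\E(X-2x_{j-1})_+\le2x_{j-1}p+3e_j .
\end{equation}

\begin{proof}[Proof of Theorem \ref{Tmom}(c)]
Put $u_j=x_{j-1}^4/(x_j\log x_j)^2$ for $j\ge1$. By the assumption on $\psi$, the $x_j$ can be chosen inductively so that \eqref{mix} holds, $e_j\le1/x_j$, and $u_j\psi(2x_j)\le2^{-j}$. Then $\E\psi(X)<\infty$.

By \eqref{mix2}, $M(p)\le5x_{j-1}p$ for $p\ge e_j$. For $x\ge2x_{j-1}$ we thus have
\[
\omega_2(F(x))\ge\int_{e_j}^1\frac{dp}{25x_{j-1}^2\,p}\ge\frac{\log x_j}{25x_{j-1}^2}.
\]
On $[2x_{j-1},x_j]$, an interval of length at least $3x_j/4$, we have $F\ge7/8$. Hence $g(y)\ge x_j\log x_j/(50x_{j-1}^2)$ for $y\ge x_j$. Every class $j\ge1$ therefore contributes at least $1/2500$ to $\E g(X)^2$. The scale invariant bound $h(X)\ge g(X)-2$ now gives $\sigma_F=\infty$.
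\end{proof}

\begin{proof}[Proof of Theorem \ref{Trate}(b)]
We may assume that $\epsilon_n\ge1/\log(n+1)$. For $j\ge1$ and integers $n_j$, put
\[
u_j=\frac1{4n_j},\qquad x_j=\Big(\frac{2^{-j}}{u_j}\Big)^{1/k},\qquad
t_j=\frac{e_j}{64x_{j-1}^2}=\frac{2^{-j/k}(4n_j)^{1/k-1}}{64x_{j-1}^2}.
\]
Choose the $n_j$ inductively, so large that \eqref{mix} holds and
\begin{equation}\label{tj}
t_j\ge j\,\epsilon_{n_j}n_j^{1/k-1}.
\end{equation}
Since $u_jx_j^k=2^{-j}$, we have $\E X^k<\infty$. From now on $n=n_j$.

\textit{Step 1: the remainder is negative when the richest classes are missed.} Apply \eqref{dec} with $\eta=u_j$. By \eqref{Gdiff} and $R_n^{(3)}\ge0$,
\[
R_n\le H_n-\int_{u_j}^1G_n\frac{(M_n-M)^2}{M^2}\,dp,\qquad
H_n=|R_n^{(1)}|+\int_{u_j}^1\frac{|L_n-L|\,|M_n-M|}{M^2}\,dp .
\]
By \eqref{LM} and \eqref{wedge},
\[
\|L_n(p)-L(p)\|_2\le\frac p{\sqrt n}\int_1^\infty\sqrt{S/F}\,dx .
\]
The integral is finite, because $F(x)=u_0(x-1)$ on $[1,2]$ and $S(x)\le Cx^{-k}$. By Lemma \ref{LXi}(a), $\|M_n(p)-M(p)\|_2\le C/\sqrt n$. With \eqref{R13} and the Cauchy--Schwarz inequality, these bounds give $\E H_n=O(n^{-1}\log n)$.

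Let $\Omega_j$ be the event that no observation exceeds $2x_{j-1}$. By \eqref{mix2}, $\Prob(\Omega_j)\ge1-2nu_j=1/2$. On $\Omega_j$ we have $M_n(p)\le2x_{j-1}p$ and $G_n\ge1/(2x_{j-1})$. For $p\ge u_j$ we also have $M(p)\ge u_jx_j=e_j$. So, on $\Omega_j$, $M_n\le M/2$ throughout $[u_j,e_j/(4x_{j-1})]$, an interval of length at least $e_j/(8x_{j-1})$. It follows that
\begin{equation}\label{neg}
R_n\le H_n-t_j\ind_{\Omega_j}.
\end{equation}
In particular $\E|R_n|\ge t_j/2-O(n^{-1}\log n)$. By \eqref{tj}, this exceeds $\epsilon_nn^{1/k-1}$ for large $j$.

\textit{Step 2: the effect on the distribution.} Put
\[
T=\frac{\sqrt n(\Dn-D_F)}{\sigma_F},\qquad Z=\frac{\sqrt n\,\hb}{\sigma_F},\qquad \theta=\frac{\sqrt n\,t_j}{\sigma_F}.
\]
For large $j$ we have $\theta\le1$. By Chebyshev's inequality, $\Prob(\Omega_j\cap\{|Z|\le2\})\ge1/4$. The function $\arctan$ is increasing and $1$-Lipschitz, with derivative at least $1/10$ on $[-3,3]$. Hence \eqref{neg} gives
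\[
\E\arctan Z-\E\arctan T\ge\frac\theta{40}-O(n^{-1/2}\log n).
\]
Integration by parts bounds the left side by $\pi\sup_z|\Prob\{T\le z\}-\Prob\{Z\le z\}|$. Using \eqref{BE}, we obtain
\[
\Delta_n\ge\frac{\sqrt n\,t_j}{40\pi\sigma_F}-O(n^{-1/2}\log n)-O(n^{1-m/2}).
\]
Both error terms are $o(\epsilon_nn^{1/k-1/2})$. By \eqref{tj}, $\Delta_n\ge\epsilon_nn^{1/k-1/2}$ for all large $j$.
\end{proof}

\section{Concluding remarks}\label{conclusion}

The empirical Davydov--Greselin index can be linearized whenever the mean is finite and positive. Apart from degenerate laws on at most two points, its estimation error has the same limit laws as the sample mean of $h(X)$, which gives exact criteria for normal inference. For Pareto-type incomes the criteria are those of the ordinary sample mean. For general distributions, small and very rich classes raise the moment threshold from $x^2$ to $(x\log x)^2$, and they make $o(n^{1/k-1/2})$ the best rate that $k$ moments can guarantee. Our results concern i.i.d.\ samples, and we have not studied weighted survey designs or rates for the studentized estimator.

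\section*{References}
\def\hang{\par\smallskip\hangindent=\parindent\noindent}

\hang Beare B. K., Kaji T. 2026. The integrated quantile process under heavy tails, arXiv:2612.17959.

\hang Davydov Yu., Greselin F. 2017. Inferential results for a new measure of inequality, arXiv:1706.05576.

\hang Davydov Yu., Greselin F. 2020. Comparisons between poorest and richest to measure inequality, \textit{Sociological Methods \& Research}, 49, 526--561.

\hang Fontanari A., Taleb N. N., Cirillo P. 2018. Gini estimation under infinite variance, \textit{Physica A}, 502, 256--269.

\hang Gin\'e E., G\"otze F., Mason D. M. 1997. When is the Student $t$-statistic asymptotically standard normal?, \textit{Annals of Probability}, 25, 1514--1531.

\hang Greselin F., Pasquazzi L., Zitikis R. 2010. Zenga's new index of economic inequality, its estimation, and an analysis of incomes in Italy, \textit{Journal of Probability and Statistics}, Article 718905.

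\hang Greselin F., Pasquazzi L., Zitikis R. 2014. Heavy tailed capital incomes: Zenga index, statistical inference, and ECHP data analysis, \textit{Extremes}, 17, 127--155.

\hang Klass M. J. 1980. Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions, \textit{Annals of Probability}, 8, 350--367.

\hang Petrov V. V. 1995. \textit{Limit Theorems of Probability Theory}. Oxford University Press.

\hang Rockafellar R. T., Uryasev S. 2000. Optimization of conditional value-at-risk, \textit{Journal of Risk}, 2, 21--41.

\hang Wei Y., Zitikis R. 2022. Assessing the difference between integrated quantiles and integrated cumulative distribution functions, arXiv:2210.16880.

\end{document}
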